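\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Rs}{R^\star}
\newcommand{\Js}{J^\star}
\newcommand{\Rh}{\widehat{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Landscape Analysis of Least-Squares Spectral Estimation:\\ When Damping Removes All Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum likelihood estimate of the frequencies in a spectrally sparse signal minimizes a least-squares criterion with many local minima. This is a main reason for using MUSIC or a convex relaxation instead. We show that, under explicit conditions, the spurious minima disappear when the fitted modes are allowed to be damped. Consider $K$ distinct modes, damped or not, observed at $M\ge K+1$ uniform times in several snapshots with a nonsingular source covariance. We fit exactly $K$ poles in the closed unit disk. Given the exact covariance, with or without white noise, the true poles are the only local minimizer if the sources are uncorrelated. The same holds for correlated sources with damping factors at most $r<1$ once $M\ge 3(\kappa-1)(K+1)^2/(1-r^2)$, where $\kappa$ is the condition number of their correlation matrix. Neither result needs any separation between the poles. For noisy and missing data we bound the error of every local minimizer, using an exponential taper when the signal is not damped enough. For uncorrelated undamped sources we also show that the untapered criterion, with poles free in the extended plane, has exactly one local minimizer once the covariance estimate is sufficiently accurate. Two examples show that the result fails if the fitted poles are kept on the unit circle, and that it can fail if the correlation is unrestricted.

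\medskip\noindent
Spectral estimation, maximum likelihood, variable projection, nonconvex optimization, spectral factorization.
\end{abstract}

\section{Introduction}

We study the estimation of the frequencies $f_k$ and damping factors $r_k$ of $K$ sinusoids that are shared by several uniformly sampled signals. This problem includes direction finding with a uniform linear array, modal analysis and dynamic mode decomposition. In white Gaussian noise with unknown deterministic amplitudes, the maximum likelihood (ML) estimate is the least-squares fit of $K$ modes to the data~\cite{BM,SN}. As a function of the frequencies, the least-squares criterion oscillates on the scale $1/M$, where $M$ is the number of samples. Even without noise it can have on the order of $M^K$ local minima. It is therefore usually replaced, or initialized, by a subspace method such as MUSIC~\cite{Schmidt} or by a convex program~\cite{Tang}.

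Li, Mansour and Wakin~\cite{LMW} identified MUSIC with the dual polynomial of nuclear norm minimization. To handle damped signals they search this polynomial over the whole damping--frequency plane, that is, over poles $z=re^{j2\pi f}$ in the unit disk. Their guarantee for full noiseless data needs only distinct poles, $M\ge K+1$ and linearly independent mode shapes. They leave the noisy case open. Their setting suggests a question about the ML criterion itself: what becomes of its local minima when the poles may move through the disk?

We show that for a large class of signals all the spurious ones vanish. If the sources are uncorrelated, then under the same three hypotheses every configuration of $K$ poles is joined to the true one by an explicit path along which the criterion strictly decreases. This includes undamped sources, so in that case the familiar multimodality is caused entirely by confining the search to the circle. If the sources are correlated but damped, the same is true once the record is long compared with the decay time. Both statements concern the exact covariance. They use the true model order and allow the poles to be arbitrarily close and the powers to be arbitrarily unequal.

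When the damping condition holds strictly, the descent is fast enough to survive perturbations. This gives an explicit error bound for \emph{every} local minimizer under noise and missing data. An exponential taper extends the bound to all signals that satisfy the three hypotheses. For uncorrelated undamped sources we also treat the untapered criterion, with poles allowed on both sides of the circle. Once the covariance estimate is accurate enough, it has a single local minimizer, whose frequencies agree to first order with the classical ML estimate. The earlier landscape results for this criterion that we know of are either local or concern an infinitely long record.

Section~\ref{models} sets up the signal models and the criterion, and Section~\ref{prior} reviews earlier work. The results are stated in Section~\ref{main} and proved in Section~\ref{proofs}. Section~\ref{examples} gives the two counterexamples, and Section~\ref{conc} concludes.

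\section{Signal Models}\label{models}

We write $\D$ for the open unit disk and $\T$ for the unit circle. Integrals are over $\T$ with respect to normalized arc length. The space of complex polynomials of degree at most $d$ is $\PP_d$. A polynomial is identified with its coefficient vector, so that $\|u\|_2^2=\int|u|^2$. For matrices, $\|\cdot\|$ is the spectral norm.

\subsection{Multiple Measurement Vector (MMV) setting}

Let $z_k=r_ke^{j2\pi f_k}$ and $v(z)\triangleq[1~z~\cdots~z^{M-1}]^\top$. The data matrix is
\[
Y=X^\star+E\in\C^{M\times N},\qquad X^\star=\sum_{k=1}^Kc_k\,v(z_k)\phi_k^\top=VS .
\]
Here $V=[v(z_1),\dots,v(z_K)]$, the unit vectors $\phi_k$ are the mode shapes, and $E$ is noise. The source covariance and the signal covariance are
\[
P\triangleq \tfrac1N SS^H,\qquad \Rs\triangleq VPV^H .
\]
For random sources one may take $P$ to be the expectation of this matrix. Throughout we assume that
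\begin{equation}\tag{A}
z_1,\dots,z_K\ \text{are distinct points of }\overline\D,\qquad M\ge K+1,\qquad P\succ0 .
\end{equation}
These are the hypotheses of \cite[Theorem 4.1]{LMW}.

Let $\kappa\ge1$ be the condition number of the correlation matrix $\big(P_{kl}/\sqrt{P_{kk}P_{ll}}\big)$. It equals the squared condition number of $[\phi_1,\dots,\phi_K]$. The sources are \emph{uncorrelated} if $P$ is diagonal, that is, if $\kappa=1$. We also put
\[
r\triangleq\max_k r_k,\qquad W\triangleq\diag(z_1,\dots,z_K),\qquad p(z)\triangleq\prod_{k=1}^K(z-z_k).
\]

\subsection{Single Measurement Vector (SMV) setting}

The $M\times N$ Hankel matrix of a scalar signal $x(t)=\sum_kc_kz_k^t$ with $c_k\ne0$ is $VS$, where $S_{kn}=c_kz_k^n$. For distinct poles, $P\succ0$ as soon as $N\ge K$. Our results apply to this matrix, with its columns treated as snapshots. They do not cover the fit of $K\ge2$ modes to a single column, where $P$ is singular.

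\subsection{The least-squares criterion}

Put $L\triangleq M-K$. For a nonzero $q\in\PP_K$ define
\[
\Sp(q)\triangleq\{x\in\C^M:\ (qh)^\top x=0\ \text{for all }h\in\PP_{L-1}\},
\]
and let $\Pi_q$ be the orthogonal projector onto this $K$-dimensional space. Since $u^\top v(z)=u(z)$, the space $\Sp(q)$ is spanned by the vectors $v(\zeta)$ at the roots $\zeta$ of $q$ whenever there are $K$ distinct roots. The projector depends smoothly on $q$, also where roots collide. For a Hermitian matrix $R$ let
\[
J_R(q)\triangleq\Tr\big((I-\Pi_q)R\big),\qquad \Js\triangleq J_{\Rs}.
\]
For $R=YY^H/N$ this is $\|(I-\Pi_q)Y\|_F^2/N$, the residual after the amplitudes have been optimized out. It is the deterministic ML criterion~\cite{BM}, also called the variable projection functional~\cite{GP}. Adding $\sigma^2I$ to $R$ adds the constant $L\sigma^2$. By (A), $\Js(q)=0$ if and only if $q$ is a multiple of $p$.

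Our search domain $\QQ_K$ is the set of monic polynomials of degree $K$ with all roots in $\overline\D$. Roots and coefficients depend continuously on each other. Hence local minimizers in $\QQ_K$ are the same as local minimizers over $K$ pairs of damping factors and frequencies.

\section{Prior Work}\label{prior}

\subsection{MUSIC and convex programs}

MUSIC finds the poles at which $\|\Pi_pv(z)\|_2/\|v(z)\|_2$ equals one, with $\Pi_p$ estimated by a singular value decomposition. This function is the norm of the dual polynomial in~\cite{LMW}, where missing entries are handled by matrix completion. Gradient-MUSIC~\cite{FL} optimizes the MUSIC function of undamped sources by local descent from a coarse search. None of these methods minimizes $J_R$. Cifuentes~\cite{Cif} gives a semidefinite relaxation of structured least-squares fitting that is exact at sufficiently low noise.

\subsection{Local analysis of least squares}

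For undamped sources, basins of attraction around the truth are described in~\cite{TA,FC}. Kalra, Ferreira Da Costa and Lee~\cite{KFL} characterize a basin of convexity for multi-snapshot variable projection. Such results need a starting point inside the basin. With complex poles, the minimization of $J_R$ is the optimized dynamic mode decomposition of Askham and Kutz~\cite{AK}, which is computed by local search.

\subsection{Global landscape results}

The closest theorems come from system identification. \AA str\"om and S\"oderstr\"om~\cite{AS} proved uniqueness of the local optimum of the asymptotic ARMA likelihood. The output error criterion with white input and sufficient order has a similar property~\cite{SS}. The latter corresponds to $M=\infty$ with all poles strictly inside the disk. It excludes undamped sources, and it has none of the sidelobes that a finite record produces. Busbib and Wiesel~\cite{BW} obtain a benign landscape for a different problem, the population likelihood of a positive definite Toeplitz covariance. Hayes, Saitis and Fazekas~\cite{HSF} observed experimentally that gradient descent finds frequencies more reliably when each sinusoid is replaced by a damped one.

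Two ideas in our proofs are borrowed. Our descent path is the symmetric root locus of linear-quadratic control~\cite{KS}. The algebraic step in Section~\ref{proofsphere} is a version of the theorem of Legat, Yuan and Parrilo~\cite{LYP} on sums of two squares, which we reprove in the form we need.

\section{Main Results}\label{main}

The balance between damping and correlation is measured by the margin
\begin{equation}\label{eta}
\eta\triangleq1-r^2\big(1+(\kappa-1)\beta\big),\qquad \beta\triangleq\min\Big\{1,\frac{3(K+1)^2}{M}\Big\}.
\end{equation}

\subsection{The landscape in the exact covariance case}

\begin{Theorem}\label{exact}
Assume (A) and let $R=\Rs+\sigma^2I$. Suppose that
\[
\text{(i)}\ \ WPW^H\preceq P\qquad\text{or}\qquad\text{(ii)}\ \ \eta\ge0 .
\]
Then every $q\in\QQ_K$ other than $p$ is joined to $p$ by a continuous path in $\QQ_K$ along which $J_R$ strictly decreases. In particular, $p$ is the only local minimizer of $J_R$ on $\QQ_K$. Moreover, the gradient of $J_R$ in the coefficients of $q$ is nonzero at every $q\ne p$ whose roots lie in $\D$.
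\end{Theorem}

The proof is in Section~\ref{proofexact}. Three cases are worth noting.
\begin{itemize}
\item Uncorrelated sources, damped or not, satisfy (i) for every $M\ge K+1$.
\item Condition (i) also holds if each row of $X^\star$ is the previous row times a fixed matrix of norm at most one. So optimized dynamic mode decomposition has no spurious local minima in $\QQ_K$ on noiseless data that satisfy (A) and come from a linear system whose energy cannot grow.
\item If $r<1$, then (ii) holds as soon as $M\ge3(\kappa-1)(K+1)^2/(1-r^2)$. So any linearly independent mode shapes are allowed when the record is long enough.
\end{itemize}

\subsection{Extension to noisy and missing data}

Now let $\Rh$ be any Hermitian matrix with
\begin{equation}\label{eps}
\|\Rh-\Rs-\sigma^2I\|\le\epsilon .
\end{equation}
The noise level $\sigma^2$ need not be known.

\begin{Theorem}\label{robust}
Assume (A), \eqref{eps} and $\eta>0$. Then every local minimizer $q$ of $J_{\Rh}$ on $\QQ_K$ satisfies
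\[
\Js(q)\le\frac{8\kappa KM}{\eta}\,\epsilon .
\]
Moreover, there is $\epsilon_0>0$, depending on $\Rs$, such that $J_{\Rh}$ has exactly one local minimizer on $\QQ_K$ when $\epsilon\le\epsilon_0$.
\end{Theorem}

The proof is in Section~\ref{proofrobust}. Let $\lambda_K$ be the smallest nonzero eigenvalue of $\Rs$. Since $\Rs\succeq\lambda_K\Pi_p$, we have $\|\Pi_q-\Pi_p\|^2\le\Js(q)/\lambda_K$. The theorem therefore bounds, uniformly over the disk, the difference between the MUSIC function of any local minimizer and that of the true signal.

A signal with too little damping can be given more by weighting its samples.

\begin{Corollary}\label{taper}
Assume only (A) and \eqref{eps}, and let $\bar\kappa\ge\kappa$. Put
\[
\tau^2\triangleq\frac{1-1/M}{1+(\bar\kappa-1)\beta},\qquad D\triangleq\diag(1,\tau,\dots,\tau^{M-1}),\qquad \widetilde R\triangleq D\big(\Rh-\lambda_{\min}(\Rh)I\big)D .
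\]
Every local minimizer $q$ of $J_{\widetilde R}$ on $\QQ_K$ satisfies $J_{D\Rs D}(q)\le16\kappa KM^2\epsilon$. It is unique if $\epsilon$ is sufficiently small, and its roots are $\tau z_1,\dots,\tau z_K$ if $\epsilon=0$.
\end{Corollary}

All the weights $\tau^{2m}$ lie between $\exp(-1-3(\bar\kappa-1)(K+1)^2)$ and $1$, whatever $M$ is. For $\bar\kappa=1$ they vary by at most a factor $e$. For strongly correlated sources the taper can be severe, and the error bound is then correspondingly weaker.

Suppose next that each entry of $Y$ is observed independently with probability $\rho$, and let $Y_\Omega$ be the matrix with the other entries set to zero. Following the usual debiasing, define
\begin{equation}\label{Rhat}
\Rh_{ml}\triangleq\frac{(Y_\Omega Y_\Omega^H)_{ml}}{N\rho^2}\quad(m\ne l),\qquad
\Rh_{mm}\triangleq\frac{(Y_\Omega Y_\Omega^H)_{mm}}{N\rho}.
\end{equation}

\begin{Corollary}\label{missing}
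Let $X^\star$ be fixed and satisfy (A). Let $E$ have independent $\mathcal{CN}(0,\sigma^2)$ entries, independent of $\Omega$, and suppose that $\mathbb E|Y_{mn}|^4\le b^2$ for all $m,n$. With probability at least $1-\delta$, the matrix \eqref{Rhat} satisfies \eqref{eps} with $\epsilon=Mb/(\rho\sqrt{\delta N})$. On this event Corollary~\ref{taper} applies, and so does Theorem~\ref{robust} if $\eta>0$.
\end{Corollary}

Any fixed $\rho>0$ is allowed. In particular, a typical snapshot may have fewer than $K$ observed entries, in which case $X^\star$ cannot be completed. Algorithm~\ref{alg} collects the steps. Its guarantee does not depend on which local minimizer is found in line 4.

\begin{algorithm}[H]
\caption{Least squares over the disk}\label{alg}
\begin{algorithmic}[1]
\Procedure{Input}{$Y_\Omega,\ \rho,\ K,\ \bar\kappa$}
\State form $\Rh$ as in \eqref{Rhat}
\State form $\tau$ and $\widetilde R$ as in Corollary~\ref{taper}
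\State find any local minimizer $q$ of $J_{\widetilde R}$ on $\QQ_K$
\State \textbf{return} the roots of $q$ divided by $\tau$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Maximum likelihood for undamped sources}

Uncorrelated undamped sources have $\eta=0$, so Theorem~\ref{robust} does not apply to the untapered criterion. We obtain stability in this case by letting the poles cross the circle. The search domain becomes the projective space $\mathbb P(\PP_K)$ of all nonzero $q\in\PP_K$ up to scale. Its points are the configurations of $K$ poles in $\C\cup\{\infty\}$.

\begin{Theorem}\label{sphere}
Assume (A), with $P$ diagonal and $|z_k|=1$ for all $k$. There is $\epsilon_0>0$, depending on $\Rs$, such that the following hold whenever \eqref{eps} holds with $\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(a)] $J_{\Rh}$ has exactly one local minimizer on $\mathbb P(\PP_K)$. At every other critical point its Hessian has a negative eigenvalue.
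\item[(b)] The frequencies of this minimizer differ by $O(\epsilon^2)$ from those of the global minimizer of $J_{\Rh}$ over undamped poles. The implied constant depends on $\Rs$.
\end{enumerate}
\end{Theorem}

The proof is in Section~\ref{proofsphere}. For independent, identically distributed snapshots of uncorrelated sources in white noise, the sample covariance converges almost surely to $\Rs+\sigma^2I$. Thus, at any signal-to-noise ratio and any source spacing, the ML criterion eventually has a single local minimizer on $\mathbb P(\PP_K)$. Part (a) is the strict saddle property used in the analysis of gradient methods~\cite{Lee}. Part (b) says that freeing the damping factors costs no frequency accuracy to first order.

\section{Proofs}\label{proofs}

\subsection{The descent path}

For a function $u$ defined at the true poles, write
\[
\|u\|_P^2\triangleq\sum_{k,l}P_{kl}\,u(z_k)\overline{u(z_l)} .
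\]
Let $\gamma_-$ and $\gamma_+=\kappa\gamma_-$ be the extreme eigenvalues of the correlation matrix. Then
\begin{equation}\label{sandwich}
\gamma_-\sum_kP_{kk}|u(z_k)|^2\le\|u\|_P^2\le\gamma_+\sum_kP_{kk}|u(z_k)|^2 .
\end{equation}

Fix a nonzero $q\in\PP_K$. Choose a basis $e_1,\dots,e_L$ of $\PP_{L-1}$ that is orthonormal for the weight $|q|^2$ and orthogonal for the weight $|p|^2$. Put $\mu_i\triangleq\|pe_i\|_2^2>0$, and let
\[
\KK_q(z,z')\triangleq\sum_ie_i(z)\overline{e_i(z')}
\]
be the reproducing kernel, which is the same for every orthonormal basis. The conjugated coefficient vectors of the $qe_i$ form an orthonormal basis of $\Sp(q)^\perp$. Hence
\begin{equation}\label{Jform}
\Js(q)=\sum_i\|qe_i\|_P^2=\sum_{k,l}P_{kl}\,q(z_k)\overline{q(z_l)}\,\KK_q(z_k,z_l).
\end{equation}

For $u\in\PP_K$ put $u^*(z)\triangleq z^K\overline{u(1/\bar z)}$. By the Fej\'er--Riesz theorem~\cite{Simon}, a nonzero trigonometric polynomial $\omega\ge0$ of degree at most $K$ equals $|u|^2$ on $\T$ for exactly one positive multiple $u$ of an element of $\QQ_K$. It is given by
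\begin{equation}\label{outer}
u^*(z)=\exp\Big(\frac12\int\frac{w+z}{w-z}\log\omega(w)\Big),\qquad z\in\D .
\end{equation}
This factor depends continuously on $\omega$. Indeed, the factors of a convergent sequence are bounded, and by Hurwitz's theorem and uniqueness they have only one limit point.

Now let $q$ be a positive multiple of an element of $\QQ_K$. For $t\ge0$ let $q_t$ be the factor defined by
\begin{equation}\label{path}
|q_t|^2=|q|^2+t|p|^2\quad\text{on }\T .
\end{equation}
Then $q_0=q$, and $q_t/\sqrt t\to p$ as $t\to\infty$. After rescaling, $q_t$ is a continuous path in $\QQ_K$ that ends at $p$. The path started from $q_s$ is $t\mapsto q_{s+t}$. If $q$ is not a multiple of $p$, then by uniqueness neither is any $q_t$, so $\Js(q_t)>0$.

\begin{Lemma}\label{schur}
The rational function $s_t\triangleq q^*/q_t^*$ satisfies $|s_t|\le1$ on $\overline\D$, and
\begin{equation}\label{Jt}
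\Js(q_t)=\sum_i\frac{\|s_tqe_i\|_P^2}{1+t\mu_i}.
\end{equation}
\end{Lemma}

\begin{proof}
The function $s_t$ has no poles in $\D$. By \eqref{path} its modulus is at most one on $\T$, so any singularity there is removable. The maximum principle gives the first claim.

Multiplying \eqref{path} by $z^K$ gives the polynomial identity $q_tq_t^*=qq^*+tpp^*$. Since $p(z_k)=0$, we get $q_t(z_k)=s_t(z_k)q(z_k)$ whenever $q_t^*(z_k)\ne0$. If $q_t^*(z_k)=0$, then $z_k\in\T$ and both sides vanish by \eqref{path}. Finally, the polynomials $e_i/\sqrt{1+t\mu_i}$ are orthonormal for $|q_t|^2$, so \eqref{Jt} follows as \eqref{Jform} did.
\end{proof}

For uncorrelated sources, \eqref{Jt} already shows that the criterion decreases. For correlated sources the phases of $s_t(z_k)$ can increase the numerators. The next two lemmas control this effect.

\subsection{The effect of correlation}

Let $\varphi_0,\dots,\varphi_{L-1}$ be the orthonormal polynomials for the weight $|q|^2$, with $\deg\varphi_i=i$. Put
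\[
\chi(z)\triangleq z\varphi_{L-1}(z),\qquad \psi(z)\triangleq z^{L-1}\overline{\varphi_{L-1}(1/\bar z)} .
\]
The Christoffel--Darboux formula \cite[Theorem 2.2.7]{Simon} states that
\begin{equation}\label{CD}
(1-z\bar z')\,\KK_q(z,z')=\psi(z)\overline{\psi(z')}-\chi(z)\overline{\chi(z')} .
\end{equation}
The negative term is due to the finite length of the record. We bound it uniformly in $q$.

\begin{Lemma}\label{edge}
If $q\in\QQ_K$ and $|z_0|\le1$, then $|\varphi_{L-1}(z_0)|^2\le\beta\,\KK_q(z_0,z_0)$.
\end{Lemma}

\begin{proof}
This is trivial if $\beta=1$. Otherwise $d\triangleq\lfloor(M-1)/(K+1)\rfloor$ satisfies $d\ge1$ and $d+1\ge M/(K+1)$.

We use the solution of a problem of Hal\'asz by Lachance, Saff and Varga~\cite{LSV}: there is $H\in\PP_d$ with $H(0)=1$, $H(1)=0$ and
\[
\max_{\overline\D}|H|=\Big(\cos\frac{\pi}{2d+2}\Big)^{-(d+1)} .
\]
The function $-x^{-2}\log\cos x$ increases on $(0,\pi/4]$, so this maximum is at most $4^{1/(d+1)}$.

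For $|\zeta|\le1$, the polynomial $z^dH(\zeta/z)$ is monic, vanishes at $\zeta$, and is bounded by $4^{1/(d+1)}$ on $\T$. Multiply these polynomials over the $K+1$ roots of $(z-z_0)q$, and then by a power of $z$. This gives a monic polynomial $u=qh$ of degree $M-1$ with
\[
h(z_0)=0,\qquad \|u\|_2^2\le16^{(K+1)^2/M}.
\]
Expand $h=\sum_ia_i\varphi_i$, so that $\sum_i|a_i|^2=\|u\|_2^2$. The polynomial $a_{L-1}q\varphi_{L-1}$ is monic and has norm $|a_{L-1}|$, so $|a_{L-1}|\ge1$. Since $h(z_0)=0$, the vectors $(a_i)$ and $(\overline{\varphi_i(z_0)})$ are orthogonal in $\C^L$. Bessel's inequality for the last coordinate vector gives
\[
\frac{|\varphi_{L-1}(z_0)|^2}{\KK_q(z_0,z_0)}\le1-\frac{|a_{L-1}|^2}{\|u\|_2^2}\le1-16^{-(K+1)^2/M}\le\frac{3(K+1)^2}{M}.\qedhere
\]
\end{proof}

The ratio in Lemma~\ref{edge} does not change when $q$ is rescaled. Suppose now that all roots of $q$ lie in $\D$. Define
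\[
g\triangleq|p/q|^2\ \text{on }\T,\qquad g_0\triangleq\int g>0,\qquad C(z)\triangleq\int\frac{w+z}{w-z}\,g(w).
\]
By \eqref{outer} the path is smooth at $t=0$. Writing a dot for the derivative there, we have
\begin{equation}\label{dot}
\dot q^*=\tfrac12Cq^*,\qquad \dot s=-\tfrac12C\qquad\text{in }\D .
\end{equation}

\begin{Lemma}\label{rate}
Suppose that $r<1$, that $\eta\ge0$, and that all roots of $q$ lie in $\D$. Then
\[
\frac{d}{dt}\Js(q_t)\Big|_{t=0}\le-\sum_i\mu_i\|qe_i\|_P^2-\frac{\eta\,g_0}{4\kappa}\,\Js(q).
\]
\end{Lemma}

\begin{proof}
By \eqref{Jt} and \eqref{dot}, the derivative equals $-\sum_i\mu_i\|qe_i\|_P^2-B$, where
\[
B=\sum_{k,l}P_{kl}\,\frac{C(z_k)+\overline{C(z_l)}}2\,q(z_k)\overline{q(z_l)}\,\KK_q(z_k,z_l).
\]
From the definition of $C$,
\[
\frac{C(z_k)+\overline{C(z_l)}}2=\int\frac{1-z_k\bar z_l}{(w-z_k)\overline{(w-z_l)}}\,g(w).
\]
The numerator is the factor that appears in \eqref{CD}. Therefore
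\begin{equation}\label{B}
B=\int g(w)\left(\Big\|\frac{q\psi}{w-\cdot}\Big\|_P^2-\Big\|\frac{q\chi}{w-\cdot}\Big\|_P^2\right).
\end{equation}
By \eqref{sandwich}, the expression in parentheses is at least
\[
\gamma_-\sum_kP_{kk}\frac{|q(z_k)|^2}{|w-z_k|^2}\Big(|\psi(z_k)|^2-\kappa|\chi(z_k)|^2\Big).
\]
By \eqref{CD}, Lemma~\ref{edge} and \eqref{eta},
\[
|\psi(z_k)|^2-\kappa|\chi(z_k)|^2=(1-r_k^2)\KK_q(z_k,z_k)-(\kappa-1)r_k^2|\varphi_{L-1}(z_k)|^2\ge\eta\,\KK_q(z_k,z_k).
\]
We also have $|w-z_k|\le2$, and \eqref{sandwich} and \eqref{Jform} give
\[
\Js(q)\le\gamma_+\sum_kP_{kk}|q(z_k)|^2\KK_q(z_k,z_k).
\]
So the expression in parentheses in \eqref{B} is at least $\eta\Js(q)/(4\kappa)$ for every $w\in\T$. Integrating against $g$ proves the lemma.
\end{proof}

\subsection{Proof for Theorem~\ref{exact}}\label{proofexact}

We may take $\sigma=0$. Let $q\ne p$.

Assume (i). Then $T=P^{-1/2}WP^{1/2}$ has norm at most one. Von Neumann's inequality~\cite{vN} states that $\|s(T)\|\le\max_{\overline\D}|s|$ for every rational $s$ without poles in $\overline\D$. Hence $s_t(W)Ps_t(W)^H\preceq P$, that is, $\|s_tu\|_P\le\|u\|_P$ for all $u$. By \eqref{Jt},
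\begin{equation}\label{decrease}
\Js(q_t)\le\sum_i\frac{\|qe_i\|_P^2}{1+t\mu_i}<\Js(q),\qquad t>0 .
\end{equation}
Restarting the path from $q_s$ shows that $\Js(q_t)$ is strictly decreasing in $t$.

Assume (ii). If $r=1$, then $\kappa=1$ and (i) holds. If $r<1$, then $p$ has no roots on $\T$, so $q_t$ has all its roots in $\D$ for every $t>0$. Lemma~\ref{rate}, applied at $q_t$, shows that $\Js(q_t)$ has a negative derivative for all $t>0$. It is continuous at $t=0$, so it is strictly decreasing.

Finally, let all roots of $q$ lie in $\D$. Then the path is smooth at $t=0$, and by \eqref{decrease} or Lemma~\ref{rate} the derivative of $\Js$ along it is negative. So the gradient does not vanish. \qed

\subsection{Proof for Theorem~\ref{robust}}\label{proofrobust}

Since $\eta>0$, we have $r<1$. Write $\Xi=\Rh-\Rs-\sigma^2I$, so that $J_{\Rh}=\Js+L\sigma^2+J_\Xi$.

We first bound the speed of the projector at a point $q$ whose roots lie in $\D$. Let $U_t$ be the $M\times L$ matrix whose columns are the coefficient vectors of $z^iq_t^*$ for $0\le i<L$. Reversing the order of the coordinates maps its range onto $\Sp(q_t)^\perp$. By \eqref{dot} we have $\dot U=AU_0$, where $A$ is the $M\times M$ lower triangular Toeplitz matrix of the Taylor coefficients of $C/2$. These coefficients have modulus at most $g_0$, so $\|A\|\le Mg_0$.

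The projector $Q$ onto the range of $U_t$ has derivative $(I-Q)AQ+QA^H(I-Q)$ at $t=0$, and $I-Q$ has rank $K$. It follows that
\[
\|\dot\Pi\|\le Mg_0,\qquad \operatorname{rank}\dot\Pi\le2K,\qquad |\Tr(\dot\Pi\,\Xi)|\le2KMg_0\,\epsilon .
\]
Together with Lemma~\ref{rate} this gives
\begin{equation}\label{slope}
\frac{d}{dt}J_{\Rh}(q_t)\Big|_{t=0}\le-g_0\Big(\frac{\eta}{4\kappa}\Js(q)-2KM\epsilon\Big).
\end{equation}

Now let $q\in\QQ_K$ be arbitrary, with $\Js(q)>8\kappa KM\epsilon/\eta$. For small $t>0$, the polynomial $q_t$ satisfies the same inequality and has its roots in $\D$. By \eqref{slope} applied at $q_t$, the function $J_{\Rh}(q_t)$ is strictly decreasing near $t=0$. So $q$ is not a local minimizer, which proves the bound.

For uniqueness, note that $p$ is an interior point of $\QQ_K$ and that the values $q(z_k)$ are affine coordinates on the monic polynomials. By \eqref{Jform}, the quadratic part of $\Js$ at $p$ in these coordinates has matrix $(P_{kl}\KK_p(z_k,z_l))$. This matrix is positive definite by \eqref{sandwich}, because $\KK_p(z_k,z_k)>0$. The second derivatives of $J_\Xi$ are $O(\epsilon)$. So for small $\epsilon$ the function $J_{\Rh}$ is strictly convex on a fixed ball around $p$.

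On the compact set $\QQ_K$, the function $\Js$ vanishes only at $p$. The bound therefore places every local minimizer in that ball when $\epsilon$ is small. Hence there is at most one, and there is one by compactness. \qed

\subsection{Proof for Corollaries~\ref{taper} and~\ref{missing}}

Since $Dv(z)=v(\tau z)$, the matrix $D\Rs D$ is a signal covariance with poles $\tau z_k$ and the same $P$. Its margin is
\[
1-\tau^2r^2\big(1+(\kappa-1)\beta\big)\ge1/M .
\]
The matrix $\Rs$ is singular, so $|\lambda_{\min}(\Rh)-\sigma^2|\le\epsilon$ by Weyl's inequality. Hence $\|\widetilde R-D\Rs D\|\le2\epsilon$, and Theorem~\ref{robust} gives Corollary~\ref{taper}.

The matrix \eqref{Rhat} has expectation $\Rs+\sigma^2I$. Each entry is an average of $N$ independent terms whose second moments are at most $b^2/\rho^2$, by the Cauchy--Schwarz inequality. Thus
\[
\mathbb E\|\Rh-\Rs-\sigma^2I\|_F^2\le\frac{M^2b^2}{N\rho^2},
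\]
and Markov's inequality gives Corollary~\ref{missing}. \qed

\subsection{Proof for Theorem~\ref{sphere}}\label{proofsphere}

Call a point \emph{second-order critical} if the gradient vanishes there and the Hessian is positive semidefinite. We first show that $p$ is the only such point of $\Js$ on $\mathbb P(\PP_K)$.

Here \eqref{Jform} reads $\Js(q)=\sum_kP_{kk}|q(z_k)|^2\KK_q(z_k,z_k)$ with all $z_k\in\T$. The kernel is obtained by inverting the positive definite Toeplitz matrix of $|q|^2$. So $\Js(q)=F(|q|^2)$, where $F$ is a function of real trigonometric polynomials of degree at most $K$ that is smooth near each $|q|^2$. Let $\Lambda$ be the differential of $F$ at $|q|^2$. Since $p(z_k)=0$,
\[
F(|q|^2+t|p|^2)=\sum_i\frac{\|qe_i\|_P^2}{1+t\mu_i}.
\]
Hence $\Lambda(|p|^2)<0$ unless $q$ is a multiple of $p$. It suffices to show that $\Lambda(|p|^2)\ge0$ when $q$ is second-order critical.

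Expand $F(|q+\alpha|^2)$ in $\alpha\in\PP_K$. At a second-order critical point, $\Lambda(\re\alpha\bar q)=0$ for all $\alpha$, and the real bilinear form
\[
\mathcal H(\alpha,\alpha')=\Lambda(\re\alpha\bar\alpha')+2\,d^2F(\re\alpha\bar q,\ \re\alpha'\bar q)
\]
is positive semidefinite.

Choose $\zeta\in\T$ with $q(\zeta)\ne0$ and substitute $z=\zeta(x-j)/(x+j)$. Multiply elements of $\PP_K$ by $(x+j)^K$ and trigonometric polynomials by $(1+x^2)^K$. Then $\alpha$ becomes $\alpha_1+j\alpha_2$, where $\alpha_1,\alpha_2$ are real polynomials in $x$ of degree at most $K$. The product $\re\alpha\bar\alpha'$ becomes $\alpha_1\alpha_1'+\alpha_2\alpha_2'$, and $\Lambda$ becomes a functional on real polynomials of degree at most $2K$.

The image of $q$ has degree exactly $K$. Write it as $G\cdot(a_1+ja_2)$, where $G$ is real of degree $d$ and $a_1,a_2$ are real and coprime. The kernel of the map $\alpha\mapsto\alpha_1a_1+\alpha_2a_2$ consists of the polynomials
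\[
\alpha_h=h\cdot(-a_2+ja_1),\qquad h\ \text{real},\quad\deg h\le d .
\]
By a dimension count, the map is onto the real polynomials of degree at most $2K-d$. The first-order condition therefore says that $\Lambda$ vanishes on the multiples of $G$. So $\Lambda$ is a functional on the algebra $\mathcal A=\R[x]/(G)$. If $d=0$, then $\Lambda=0$ and we are done.

Put $a=a_1^2+a_2^2$, which is positive on $\R$. Since $\re\alpha_h\bar q=0$, we have
\[
\mathcal H(\alpha_h,\alpha')=\Lambda\big(h(a_1\alpha_2'-a_2\alpha_1')\big),\qquad \mathcal H(\alpha_h,\alpha_h)=\Lambda(ah^2).
\]
Thus $(h,h')\mapsto\Lambda(ahh')$ is positive semidefinite on $\mathcal A$. If $\Lambda(ah^2)=0$, then $\alpha_h$ lies in the null space of $\mathcal H$, and the surjectivity above gives $\Lambda(h\mathcal A)=0$. So the null space of this form is the ideal $\mathcal I=\{h:\Lambda(h\mathcal A)=0\}$.

The form is therefore an inner product on $\mathcal A/\mathcal I=\R[x]/(G_0)$, where $G_0$ divides $G$. Multiplication by $x$ is self-adjoint for it. Hence its minimal polynomial $G_0$ has only simple real roots $x_i$. Since $\Lambda$ vanishes on $\mathcal I$, it has the form $\Lambda(u)=\sum_i\ell_iu(x_i)$, and positivity of the inner product gives $\ell_ia(x_i)>0$. So $\Lambda$ is nonnegative on nonnegative polynomials. In particular $\Lambda(|p|^2)\ge0$, as required.

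Near $p$, write the roots of $q$ as $z_ke^{\xi_k+j\theta_k}$. By \eqref{Jform},
\begin{equation}\label{diagH}
\Js=\sum_k\nu_k(\xi_k^2+\theta_k^2)+O\big(\|(\xi,\theta)\|_2^3\big),\qquad \nu_k=P_{kk}|p'(z_k)|^2\KK_p(z_k,z_k)>0 .
\end{equation}
Let $\Xi=\Rh-\Rs-\sigma^2I$. On the compact manifold $\mathbb P(\PP_K)$, the function $J_\Xi$ and its first two derivatives are $O(\epsilon)$. As $\epsilon\to0$, every limit of second-order critical points of $J_{\Rh}$ is thus second-order critical for $\Js$, and so equals $p$. For small $\epsilon$ they all lie in a fixed coordinate ball on which $J_{\Rh}$ is strictly convex. So there is at most one, and the global minimizer is one. This proves (a).

The global minimizer over undamped poles also tends to $p$. The Hessian in \eqref{diagH} is diagonal, so the implicit function theorem gives
\[
\theta_k=-\frac{\partial_{\theta_k}J_\Xi(p)}{2\nu_k}+O(\epsilon^2),
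\]
whether the $\xi_k$ are free or held at zero. This proves (b). \qed

\section{Examples}\label{examples}

We report no simulations. The following two exact examples show why the hypotheses are needed.

\subsection{Search without damping}

\begin{Proposition}
Fix $K$ distinct undamped poles and a diagonal $P\succ0$. There is $c>0$ such that, for all large $M$, the restriction of $\Js$ to undamped poles has at least $cM^K$ local minimizers at which every fitted frequency is at distance at least $c$ from every true frequency.
\end{Proposition}

\begin{proof}
Put
\[
\Psi(f)\triangleq v(e^{j2\pi f})^H\Rs v(e^{j2\pi f})=\sum_kP_{kk}\frac{\sin^2\pi M(f-f_k)}{\sin^2\pi(f-f_k)} .
\]
Near $f_1$, the terms with $k\ge2$ sum to at most a constant $C_0$ independent of $M$. Choose disjoint closed intervals $I_1,\dots,I_K$ in this neighborhood that contain no true frequency and on which $P_{11}/\sin^2\pi(f-f_1)\ge C_0+1$.

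Call the interval between two consecutive points of $f_1+\mathbb Z/M$ a cell. On a cell contained in some $I_i$, we have $\Psi\le C_0$ at the endpoints and $\Psi\ge C_0+1$ at the midpoint.

Take fitted frequencies $\widehat f_i\in I_i$. The Gram matrix of their vectors $v$ is $MI+O(1)$, and their inner products with the $v(z_k)$ are $O(1)$. Hence, uniformly,
\[
\Js=\Tr\Rs-\frac1M\sum_i\Psi(\widehat f_i)+O(M^{-2}).
\]
Consider a product of $K$ cells, one in each $I_i$. For large $M$, moving a coordinate from an endpoint to the midpoint lowers $\Js$. So the minimum over the product is attained in its interior. There are at least $cM^K$ such products.
\end{proof}

By Theorem~\ref{exact}, none of these points is a local minimizer once damping is allowed.

\subsection{Strongly correlated sources}

\begin{Proposition}
For $K=5$ and $M=10$ there are signals satisfying (A) for which $\Js$ has a nonglobal local minimizer on $\QQ_K$ and also on $\mathbb P(\PP_K)$. The true poles can be taken all on $\T$ or all in $\D$.
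\end{Proposition}

\begin{proof}
Let $p_1=1+z+z^2+z^3$, whose roots are $-1$ and $\pm j$. The staircase
\[
x=[-1,-1,0,0,0,0,1,1,1,1]^\top
\]
is the sum of an affine sequence $x_0$ and a $4$-periodic sequence of mean zero. The latter lies in the span of $v(-1)$ and $v(\pm j)$. For $\lambda>0$ let
\[
R_\lambda=x_0x_0^H+\lambda\sum_{p_1(\zeta)=0}v(\zeta)v(\zeta)^H .
\]
The second term contributes zero to $J_{R_\lambda}(q)$ exactly when $p_1$ divides $q$. A monic $q$ of this kind is $p_1\cdot(z^2+\alpha)$ with $\alpha=\alpha_0+\alpha_1z$, and then $J_{R_\lambda}(q)=\|(I-\Pi_q)x\|_2^2$.

Write $x=y+e$, where $y=-[1,1,0,\dots,0]^\top$ and $e$ is the coefficient vector of $z^6p_1$. The identity
\[
q\cdot(z^4-z^2\alpha+\alpha^2)=z^6p_1+\alpha^3p_1
\]
shows that $\Pi_qe=O(\|\alpha\|_2^3)$. Since $y\perp e$,
\[
J_{R_\lambda}(q)=4+\|(I-\Pi_q)y\|_2^2+O(\|\alpha\|_2^3).
\]
Moreover $q^\top y=-2\alpha_0-\alpha_1$ and $(zq)^\top y=-\alpha_0$. So $\|(I-\Pi_q)y\|_2\ge c\|\alpha\|_2$ for small $\alpha$, with $c>0$. Thus $q_\circ=z^2p_1$ is a strict local minimizer among the multiples of $p_1$, with value $4$.

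Fix a small closed ball of monic polynomials around $q_\circ$. By compactness, for large $\lambda$ the function $J_{R_\lambda}$ exceeds $J_{R_\lambda}(q_\circ)$ on the boundary of the ball and is positive throughout the ball. Both properties persist under small changes of the matrix.

The vector $x_0$ is a limit of combinations of $v(1)$ and $v(e^{j\theta})$ as $\theta\to0$. So $R_\lambda$ is a limit of matrices $\Rs$ satisfying (A), with poles on $\T$ or slightly inside it. For such an $\Rs$, minimize $\Js$ over the ball, or over its intersection with $\QQ_K$. The result is a local minimizer with positive value, whereas $\Js(p)=0$.
\end{proof}

\section{Conclusion}\label{conc}

With the exact covariance and a nonsingular source covariance, the least-squares fit of exactly $K$ poles in the disk has no spurious local minima if the sources are uncorrelated, or if they are damped enough for their correlation. No separation is needed. Under noise and missing data the error of every local minimizer is explicitly bounded, after a taper if the margin \eqref{eta} is not positive.

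Several questions remain. Our thresholds $\epsilon_0$ for uniqueness are not explicit, and we have not bounded the running time of a particular descent method. We do not know whether the factor $(K+1)^2$ in \eqref{eta} is necessary. It would also be useful to know whether a separation condition can replace the condition on correlation, which would bring fully coherent sources within reach.

\end{document}
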